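\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\nnn}{{n\in\mathbb{N}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}

\title{\textsf{A short proof of the boundedness of\\ relaxed projections onto polyhedral sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
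Bauschke and Tung showed that relaxed projections onto finitely many polyhedral
subsets of a Hilbert space, applied in any order and with parameters bounded
away from $2$, produce a bounded sequence. Their argument is a reduction to a
theorem of Meshulam on affine subspaces.

We give a direct proof from first principles by writing down a convex coercive
function that none of the relaxed projections can increase. The proof works in
every dimension at once and gives an explicit bound.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\text{$\big(X,\scal{\cdot}{\cdot}\big)$ is a real Hilbert space of arbitrary dimension}
\end{equation}
and that
\begin{equation}
\text{$\mathcal{C}\neq\varnothing$ consists of finitely many nonempty polyhedral subsets of $X$,}
\end{equation}
where a set is \emph{polyhedral} if it is cut out by finitely many closed
halfspaces. The members of $\mathcal{C}$ need not have a common point. We write
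$P_C$ for the projector onto a nonempty closed convex set $C$ and $d_C$ for its
distance function. The relaxed projectors with parameter at most $\lambda$ form
the set
\begin{equation}
\mathcal{R}_{\mathcal{C},[0,\lambda]}
:=\menge{(1-\mu)\Id+\mu P_C}{C\in\mathcal{C},\ 0\le\mu\le\lambda}.
\end{equation}

The subject of this note is the main theorem of Bauschke and Tung in
\cite[Theorem~3.2]{BT1}:

\begin{fact}[Bauschke--Tung]
\label{f:BT}
If $\lambda\in[0,2[$, then every sequence $(x_n)_\nnn$ in $X$ that satisfies
$x_{n+1}=R_nx_n$ with $R_n\in\mathcal{R}_{\mathcal{C},[0,\lambda]}$ for all
$\nnn$ is bounded.
\end{fact}

For unrelaxed projections onto affine subspaces of a Euclidean space, this goes
back to Aharoni, Duchet, and Wajnryb \cite{ADW}; see also B\'ar\'any, Goodman,
and Pollack \cite{BGP} for families of lines. Meshulam \cite{Meshulam} found a
simpler proof, with explicit estimates, by induction on the dimension. He also
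stated the relaxed version, an observation of Aharoni, without proof. (We follow
the accounts of this history in \cite{BT2,RC}.)

The proof of Fact~\ref{f:BT} in \cite{BT1} passes to a finite-dimensional
subspace, replaces each polyhedron by the affine hulls of its faces, and then
quotes the relaxed version of Meshulam's theorem. A full proof of the latter,
valid for innately regular affine subspaces of a Hilbert space, appears in
\cite{BT2}. There, a first induction gives a contraction estimate for products
of linear relaxed projectors, following G\"unt\"urk and Thao \cite{GT}. A second
induction, on the number of subspaces, cuts a product into cycles and sums a
geometric series. A convex hull argument then admits varying parameters. Reem
and Censor \cite{RC} derive several extensions from that theorem.

This note contributes the following:
\begin{itemize}
\item We prove Fact~\ref{f:BT} through one inequality about a \emph{single}
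step of the iteration (see Proposition~\ref{p:key} and Theorem~\ref{t:main}).
There is no induction on the dimension or on the number of sets, no estimate for
products of operators, and no reduction to the affine or the Euclidean case.
The only tools are the projection theorem and Pythagoras' theorem.
\item The proof gives an explicit bound, and it extends to string averaging and
to the setting of \cite{BT2} (see Corollary~\ref{c:strings} and
Theorem~\ref{t:affine}).
\end{itemize}

Several ingredients have precedents. Convexity is used to dispose of small
relaxation parameters in \cite[Corollary~4.4]{BT2}. Constants that grow
geometrically along chains of subspaces occur in \cite{GT} and
\cite[Proposition~3.1]{BT2}. Maxima of quadratic functions are familiar Lyapunov
functions in control theory \cite{GTHL}. Related boundedness results are the
perceptron theorem of Block and Levin \cite{BL}, quantified by Amaldi and Hauser
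\cite{AH}, and the work of Harks \cite{Harks} on invariant polytopes for greedy
dynamics. What we believe to be new is the function \eqref{e:f} and its
monotonicity.

Section~\ref{s:step} records two elementary properties of a projection step,
and Section~\ref{s:main} completes the proof of Fact~\ref{f:BT}. The remaining
sections are not needed for that proof: Section~\ref{s:ext} contains the two
extensions, and Section~\ref{s:refl} examines the bound for $\lambda$ near $2$.

For unexplained terminology we refer to \cite{BC}.

\section{Projections onto polyhedral sets}
\label{s:step}

By the projection theorem (see \cite[Theorem~3.16]{BC}), if $C\subseteq X$ is
nonempty, closed, and convex, then
\begin{equation}
\label{e:proj}
(\forall x\in X)(\forall c\in C)\quad \scal{c-P_Cx}{x-P_Cx}\le 0.
\end{equation}
We need two standard consequences. The first shows that a long step decreases
the norm. The second is the Lagrange multiplier rule; it takes the place of the
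discussion of faces in \cite[Section~2]{BT1}.

\begin{lemma}
\label{l:step}
Let $C\subseteq X$ be nonempty, closed, and convex, let $x\in X$, and put
$p:=P_Cx$ and $r:=x-p$.
\begin{itemize}
\item[\rm(i)] If $\lambda\ge0$, then
$\norm{x}^2-\norm{x-\lambda r}^2\ge
\lambda\norm{r}\big((2-\lambda)\norm{r}-2d_C(0)\big)$.
\item[\rm(ii)] If $C$ is defined by finitely many inequalities
$\scal{a_i}{\cdot}\le\beta_i$, then $r$ belongs to
$V:=\spn\menge{a_i}{\scal{a_i}{p}=\beta_i}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i): Since $x=p+r$, the left side equals
$\lambda(2-\lambda)\norm{r}^2+2\lambda\scal{p}{r}$. By \eqref{e:proj},
$\scal{p}{r}\ge\scal{P_C0}{r}\ge-d_C(0)\norm{r}$.

(ii): If $h\in V^\perp$, then $p\pm th\in C$ for small $t>0$, so
$\scal{h}{r}=0$ by \eqref{e:proj}. Hence $r\in V^{\perp\perp}=V$.
\end{proof}

\section{A Lyapunov function and the main result}
\label{s:main}

Since $\mathcal{R}_{\mathcal{C},[0,\lambda]}$ grows with $\lambda$, nothing is
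lost by assuming from now on that
\begin{equation}
\lambda\in[1,2[,\quad\text{so that}\quad
\varepsilon:=2-\lambda\in\left]0,1\right].
\end{equation}

\subsection*{The function}

Fix finitely many inequalities $\scal{a_i}{\cdot}\le\beta_i$, where $i\in I$ and
$\norm{a_i}=1$, such that each $C\in\mathcal{C}$ is defined by some of them. Set
\begin{equation}
\mathcal{W}:=\menge{\spn\{a_j\}_{j\in J}}{J\subseteq I}
\quad\text{and}\quad
m:=\dim\spn\{a_i\}_{i\in I}.
\end{equation}
Then $\mathcal{W}$ is a finite collection of finite-dimensional subspaces, and
$\{0\}\in\mathcal{W}$. By finiteness, we can choose $\beta>0$ and $\sigma>0$
such that, for all $i\in I$, $C\in\mathcal{C}$, and $W\in\mathcal{W}$,
\begin{equation}
|\beta_i|\le\beta,\qquad d_C(0)\le\beta,\qquad
a_i\notin W\;\Rightarrow\;d_W(a_i)\ge\sigma.
\end{equation}
Now define
\begin{equation}
\label{e:f}
\boxed{\;f(x):=\max_{W\in\mathcal{W}}\big(d_W^2(x)+\beta^2\theta^{\dim W}\big),
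\quad\text{where}\quad
\theta:=1+\Big(\frac{5}{\varepsilon\sigma}\Big)^2.\;}
\end{equation}
As a maximum of convex functions, $f$ is convex. Because
$d_W\le d_{\{0\}}=\norm{\cdot}$, we have
\begin{equation}
\label{e:sandwich}
(\forall x\in X)\quad \norm{x}^2\le f(x)\le\norm{x}^2+\beta^2\theta^m.
\end{equation}

\subsection*{Monotonicity and boundedness}

The idea is to look at a subspace $W$ that attains the maximum at the
\emph{end} of a step. Either the step is parallel to $W$ and leaves $d_W$
unchanged, or it is so long that the drop in the squared norm pays for the
constant attached to $W$.

\begin{proposition}
\label{p:key}
We have $f(Rx)\le f(x)$ for all $R\in\mathcal{R}_{\mathcal{C},[0,\lambda]}$ and
$x\in X$.
\end{proposition}
\begin{proof}
Let $C\in\mathcal{C}$ be the set used by $R$, and put
\[
p:=P_Cx,\qquad r:=x-p,\qquad y:=x-\lambda r=p+(1-\lambda)r.
\]
Since $Rx\in[x,y]$ and $f$ is convex, it suffices to show that $f(y)\le f(x)$.
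Pick $W\in\mathcal{W}$ attaining the maximum at $y$, so that
\[
f(y)=d_W^2(y)+\rho^2,\quad\text{where}\quad
\rho:=\beta\theta^{(\dim W)/2}\ge\beta.
\]
If $r\in W$, then $f(y)=d_W^2(x)+\rho^2\le f(x)$, as required.

Suppose that $r\notin W$. By Lemma~\ref{l:step}(ii), there is $i\in I$ with
$a_i\notin W$ and $\scal{a_i}{p}=\beta_i$. We compare $W$ with two competitors
in \eqref{e:f}. The competitor $\{0\}$ gives $\norm{y}^2\le d_W^2(y)+\rho^2$,
that is,
\begin{equation}
\label{e:small}
\norm{P_Wy}\le\rho.
\end{equation}
The competitor $W':=W+\RR a_i$ gives
$d_{W'}^2(y)+\theta\rho^2\le d_W^2(y)+\rho^2$. Since $W'$ is the orthogonal sum
of $W$ and $\RR(a_i-P_Wa_i)$, it follows that
\begin{equation}
\Big(\frac{5\rho}{\varepsilon\sigma}\Big)^2=(\theta-1)\rho^2
\le d_W^2(y)-d_{W'}^2(y)
=\frac{\scal{a_i-P_Wa_i}{y}^2}{d_W^2(a_i)}
\le\frac{\scal{a_i}{y-P_Wy}^2}{\sigma^2}.
\end{equation}
Taking square roots and using $|\beta_i|\le\rho$ and \eqref{e:small}, we obtain
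\begin{equation}
\label{e:long}
5\rho/\varepsilon
\le\big|\beta_i+(1-\lambda)\scal{a_i}{r}-\scal{a_i}{P_Wy}\big|
\le2\rho+\norm{r}.
\end{equation}
Thus $\norm{r}\ge\varepsilon\norm{r}\ge3\rho$. As $d_C(0)\le\rho$,
Lemma~\ref{l:step}(i) yields
$\norm{x}^2-\norm{y}^2\ge3\rho(3\rho-2\rho)\ge\rho^2$. Therefore
\[
f(y)\le\norm{y}^2+\rho^2\le\norm{x}^2\le f(x).\qedhere
\]
\end{proof}

Fact~\ref{f:BT} follows, in a quantitative form:

\begin{theorem}[main result]
\label{t:main}
Suppose that $x_0\in X$ and that $x_{n+1}=R_nx_n$ with
$R_n\in\mathcal{R}_{\mathcal{C},[0,\lambda]}$ for all $\nnn$. Then
\begin{equation}
\label{e:bound}
(\forall\nnn)\quad\norm{x_n}^2\le\norm{x_0}^2+\beta^2\theta^m.
\end{equation}
\end{theorem}
\begin{proof}
By Proposition~\ref{p:key} and \eqref{e:sandwich},
$\norm{x_n}^2\le f(x_n)\le f(x_0)\le\norm{x_0}^2+\beta^2\theta^m$.
\end{proof}

Affine subspaces of a Euclidean space are polyhedral, so Meshulam's theorem,
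including its relaxed version, is a special case.

\section{Two extensions}
\label{s:ext}

\subsection{String averaging and errors}

Reem and Censor treat summable errors and string averaging for innately regular
affine subspaces in \cite[Theorems~3 and~5]{RC}. Here is a polyhedral
counterpart that allows both at once.

\begin{corollary}
\label{c:strings}
Suppose that $x_0\in X$ and $x_{n+1}=T_nx_n+e_n$ for all $\nnn$, where
$e_n\in X$ and $T_n$ is a convex combination of finite compositions of members
of $\mathcal{R}_{\mathcal{C},[0,\lambda]}$. Then
\begin{equation}
(\forall\nnn)\quad
\norm{x_n}\le\sqrt{\norm{x_0}^2+\beta^2\theta^m}+\sum_{k<n}\norm{e_k}.
\end{equation}
\end{corollary}
\begin{proof}
Proposition~\ref{p:key} and the convexity of $f$ give $f\circ T_n\le f$. The
function $\sqrt{f}$ is $1$-Lipschitz, being the maximum of the $1$-Lipschitz
functions $(d_W^2+\beta^2\theta^{\dim W})^{1/2}$. Hence
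$\sqrt{f(x_{n+1})}\le\sqrt{f(x_n)}+\norm{e_n}$. Now sum and apply
\eqref{e:sandwich}.
\end{proof}

\subsection{Innately regular affine subspaces}

Let $\mathcal{A}$ be a nonempty finite collection of nonempty closed affine
subspaces of $X$, possibly of infinite codimension. For $A\in\mathcal{A}$ and
$\mathcal{B}\subseteq\mathcal{A}$, put
\begin{equation}
N_A:=(A-A)^\perp\quad\text{and}\quad
W_{\mathcal{B}}:=\sum_{B\in\mathcal{B}}N_B,
\quad\text{with } W_\varnothing:=\{0\}.
\end{equation}
The innate regularity assumed in \cite{BT2} amounts to the closedness of every
$W_{\mathcal{B}}$ (see \cite[Remark~2.10]{BT2}). The main result of that paper,
\cite[Corollary~4.4]{BT2}, can be proved in the same way as
Theorem~\ref{t:main}.

\begin{theorem}
\label{t:affine}
Suppose that every $W_{\mathcal{B}}$ is closed. Then there is a constant $M$,
depending only on $\mathcal{A}$ and $\lambda$, such that
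$\sup_n\norm{x_n}^2\le\norm{x_0}^2+M$ whenever $x_{n+1}=R_nx_n$ with
$R_n\in\mathcal{R}_{\mathcal{A},[0,\lambda]}$ for all $\nnn$.
\end{theorem}
\begin{proof}
By the open mapping theorem, there is $\kappa>0$ such that, for all
$\mathcal{B}$ and $A$, each $z\in W_{\mathcal{B}}+N_A$ can be written as $u+v$
with $u\in W_{\mathcal{B}}$, $v\in N_A$, and
$\norm{u},\norm{v}\le\kappa\norm{z}$. Taking $z=P_{W_{\mathcal{B}}+N_A}y$ and
using $\norm{z}^2=\scal{u}{y}+\scal{v}{y}$, we find that
\begin{equation}
\label{e:reg}
(\forall y\in X)\quad
\norm{P_{W_{\mathcal{B}}+N_A}y}
\le\kappa\big(\norm{P_{W_{\mathcal{B}}}y}+\norm{P_{N_A}y}\big).
\end{equation}
Redefine $\beta:=\max_{A\in\mathcal{A}}d_A(0)$,
$\theta:=1+(5\kappa/\varepsilon)^2$, and
\[
f:=\max_{\mathcal{B}\subseteq\mathcal{A}}
\big(d_{W_{\mathcal{B}}}^2+\beta^2\theta^{|\mathcal{B}|}\big).
\]
Follow the proof of Proposition~\ref{p:key} with $C=A\in\mathcal{A}$. Let
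$\mathcal{B}$ attain the maximum at $y$, and put $W:=W_{\mathcal{B}}$ and
$\rho:=\beta\theta^{|\mathcal{B}|/2}$. The case $r\in W$ and the estimate
\eqref{e:small} are unchanged. If $r\notin W$, then $A\notin\mathcal{B}$ because
$r\in N_A$, and the competitor $\mathcal{B}\cup\{A\}$ gives
$(\theta-1)\rho^2\le\norm{P_{W+N_A}y}^2$. Since $P_{N_A}y=P_A0+(1-\lambda)r$,
we deduce from \eqref{e:reg} and \eqref{e:small} that
$5\rho/\varepsilon\le2\rho+\norm{r}$. This is the conclusion of \eqref{e:long},
so $f(y)\le f(x)$ as before. Hence $M:=\beta^2\theta^{|\mathcal{A}|}$ will do.
\end{proof}

\section{The bound near reflections}
\label{s:refl}

Fact~\ref{f:BT} fails for general closed convex sets, and it fails if the
parameters may tend to $2$; see \cite[Sections~4 and~5]{BT1}. Accordingly,
$\theta\to+\infty$ as $\lambda\to2^-$. The two-point configuration of
\cite[Section~5]{BT1} shows that \eqref{e:bound} has the correct order of growth
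when $m=1$.

\begin{example}
Take $X=\RR$, $\mathcal{C}=\{\{1\},\{-1\}\}$, and $x_0=0$, and use the two sets
alternately with the constant parameter $\lambda\in[1,2[$. The iterates
alternate in sign and satisfy $|x_{n+1}|=(\lambda-1)|x_n|+\lambda$. Hence
\begin{equation}
|x_n|\to\frac{\lambda}{2-\lambda},
\end{equation}
while \eqref{e:bound} with $\beta=\sigma=m=1$ gives
$|x_n|\le\sqrt{26}/(2-\lambda)$.
\end{example}

We make no claim that \eqref{e:bound} is sharp for larger $m$.

\begin{thebibliography}{99}
\setlength{\itemsep}{-1pt}

\bibitem{ADW}
R.\ Aharoni, P.\ Duchet, and B.\ Wajnryb:
Successive projections on hyperplanes,
\emph{Journal of Mathematical Analysis and Applications}~103 (1984), 134--138.

\bibitem{AH}
E.\ Amaldi and R.\ Hauser:
Boundedness theorems for the relaxation method,
\emph{Mathematics of Operations Research}~30 (2005), 939--955.

\bibitem{BGP}
I.\ B\'ar\'any, J.E.\ Goodman, and R.\ Pollack:
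Do projections go to infinity?,
in \emph{Applied Geometry and Discrete Mathematics},
DIMACS Series, vol.~4, American Mathematical Society, 1991, 51--61.

\bibitem{BC}
H.H.\ Bauschke and P.L.\ Combettes:
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
2nd edition, Springer, 2017.

\bibitem{BT1}
H.H.\ Bauschke and T.T.\ Tung:
On a result by Meshulam, 2025 (version of January 13, 2026).
\url{https://arxiv.org/abs/2506.22553}

\bibitem{BT2}
H.H.\ Bauschke and T.T.\ Tung:
Extending Meshulam's result on the boundedness of orbits of relaxed projections
onto affine subspaces from finite to infinite-dimensional Hilbert spaces,
2026 (version of June 2, 2026).
\url{https://arxiv.org/abs/2602.00544}

\bibitem{BL}
H.D.\ Block and S.A.\ Levin:
On the boundedness of an iterative procedure for solving a system of linear
inequalities,
\emph{Proceedings of the American Mathematical Society}~26 (1970), 229--235.

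\bibitem{GTHL}
R.\ Goebel, A.R.\ Teel, T.\ Hu, and Z.\ Lin:
Conjugate convex Lyapunov functions for dual linear differential inclusions,
\emph{IEEE Transactions on Automatic Control}~51 (2006), 661--666.

\bibitem{GT}
C.S.\ G\"unt\"urk and N.T.\ Thao:
Unrestricted iterations of relaxed projections in Hilbert space: Regularity,
absolute convergence, and statistics of displacements, 2019.
\url{https://arxiv.org/abs/1901.07516}

\bibitem{Harks}
T.\ Harks:
Polyhedral invariance and quantitative bounds for robust greedy dynamics, 2026.
\url{https://arxiv.org/abs/2609.18342}

\bibitem{Meshulam}
R.\ Meshulam:
On products of projections,
\emph{Discrete Mathematics}~154 (1996), 307--310.

\bibitem{RC}
D.\ Reem and Y.\ Censor:
On the boundedness of infinite products of relaxed projections: perturbations
resilience and dynamic string-averaging, 2026.
\url{https://arxiv.org/abs/2607.25797}

\end{thebibliography}
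\end{document}
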